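# CANTOR MULTIPLIERS IN PONTRYAGIN'S PRINCIPLE FOR ELLIPTIC CONTROL PROBLEMS WITH CONSTANT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bonnans' version of Pontryagin's principle for autonomous elliptic problems, the multiplier of the state constraint is a measure. We show that it can have non-integer dimension even for linear or linear-quadratic problems with constant coefficients, a Slater point and an analytic domain. In each dimension $n\ge2$ we give a problem in which, by changing only the domain, any positive measure of a fixed mass on a small sphere becomes the unique multiplier. For a second problem, with symmetric control bounds and strictly convex domains, a measure on the sphere occurs, up to a factor and an analytic embedding, if and only if its potential is bounded. Each domain is built for one value of the state bound.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain. We denote by $y_u$ the solution of

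$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1}$$

For constants $\alpha\ge0$ and $M>0$ we study the problem

$$\min J(u):=\int_\Omega\Big(\varepsilon y_u-\beta u+\frac\alpha2u^2\Big)dx\ ;\quad u(x)\in K\text{ a.e.}\ ;\quad y_u\le M\text{ on }\Omega, \tag{$P_M$}$$

in two cases:

- **Case I:** $K=[1,2]$, $\varepsilon=-1$, $\beta=0$.
- **Case II:** $K=[-1,1]$, $\varepsilon=1$, and $\beta$ is a positive constant.

These are among the simplest problems of the class treated by Bonnans [2], in which the equation, the cost and the constraint do not depend on $x$. At every level $M$ where the optimal cost is stable, [2] gives a qualified Pontryagin principle. The multiplier is a bounded measure and the costate is in $W_0^{1,s}(\Omega)$ for $s<n/(n-1)$. We ask whether this description can be refined. With analytic data, for instance, one might expect the multiplier to consist of atoms and of densities on submanifolds.

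It is the absence of $x$ that makes this a real question. If the bound may depend on $x$, one can start from a measure, compute the costate, the control and the state, and let the bound touch that state. For $(P_M)$ the only freedom, apart from a few constants, is the shape of $\Omega$. We show that this freedom is enough to prescribe the multiplier on a sphere.

The difficulty is that the state has prescribed Cauchy data on the active surface. It must be continued from there to an unknown boundary, and in Case I it crosses switching surfaces that depend on this boundary through the costate. The continuation is exponentially ill-posed, and the smoothing of the costate only just compensates for it. We therefore describe the unknown surfaces as level sets and compute their effect by residues, in a Banach algebra where nothing is lost. The ordinary implicit function theorem then applies.

Let us situate the result. Measure multipliers go back to Casas [5], and the principle of [2] was extended by Bonnans and Casas [3]. Under regularity assumptions on the active set, Bergounioux and Kunisch [1] split the multiplier into a regular part and a part on the boundary of that set. Casas, Mateos and Vexler [6] give conditions under which it is in $H^{-1}$ and the costate is bounded. Examples with Dirac or line measures [10], and with infinitely many active points [7], use data depending on $x$. We know of no earlier example of a Cantor multiplier for an elliptic problem with constant data on an analytic domain.

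Several of our tools are classical: Schwarz potentials and quadrature identities (see Shapiro [11]), the Fourier algebra of Eymard [8], the testing of a boundary condition against separated solutions as in Waterman [12], and the balancing argument of Hersch [9].

## 2 Statement of the main results

For $(P_M)$, the conditions of [2] on a solution $u$, a bounded measure $\lambda$ and a costate $p$ are

$$\lambda\ge0,\qquad \operatorname{supp}\lambda\subset\{y_u=M\}, \tag{2}$$

$$-\Delta p=\varepsilon+\lambda,\qquad p\in W_0^{1,s}(\Omega)\ \text{ for } s<\tfrac n{n-1}, \tag{3}$$

$$u(x)\ \text{ minimizes }\ v\mapsto\tfrac\alpha2v^2+(p(x)-\beta)v\ \text{ on }K,\quad\text{a.e. in }\Omega. \tag{4}$$

We say that $\Omega$ *realizes* the measure $\bar\lambda$ at the level $M$ if the following hold.

- Some control satisfies $\max y_u<M$.
- The cost is stable: $\inf P_{M'}\ge\inf P_M-C|M'-M|$ for all $M'$.
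- $(P_M)$ has exactly one solution $\bar u$, exactly one pair $(\lambda,p)$ satisfies (2)–(4) with it, and $\lambda=\bar\lambda$.

Let $S$ be the unit sphere and $|S|$ its area, and write $x=r\omega$ with $\omega\in S$. Put

$$\Phi(r):=\int_r^1\varrho^{1-n}d\varrho,\qquad N(x):=\Phi(|x|)/|S|,$$

so that $-\Delta N=\delta_0$. A positive measure $\mu$ with compact support has *bounded potential* if $\sup N*\mu<\infty$.

**Theorem 1** *Consider Case I, with $n\ge2$ and $\alpha\ge0$. There are $M,m,\rho_0>0$, depending only on $n$ and $\alpha$, with the following property. For $0<\rho<\rho_0$, every positive measure of mass $m$ on the sphere $\{|x|=\rho\}$ is realized at the level $M$ by a domain with real-analytic boundary, diffeomorphic to a spherical shell. The active set is exactly this sphere. Near it, $\bar u=1$, and the optimal state is analytic and independent of the measure.*

**Theorem 2** *Consider Case II, with $n\ge2$ and $\alpha\ge0$. There are $\beta,M>0$, depending only on $n$ and $\alpha$, with the following property. Let $\mu$ be a probability measure on $S$ with bounded potential. For every sufficiently small $t>0$ there are a strictly convex domain $\Omega$ with real-analytic boundary and an analytic embedding $\xi:S\to\Omega$ such that $\Omega$ realizes $t\,\xi_*\mu$ at the level $M$. The active set is $\xi(S)$.*

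The next result explains why hypersurfaces appear in Theorem 1 and bounded potentials in Theorem 2.

**Theorem 3** *Let $\Omega$ be any bounded smooth domain, let $M>0$, and let a feasible control satisfy (2)–(4).*

*(i) In Case I with $\alpha>0$, the active set is covered by countably many Lipschitz hypersurfaces.*

*(ii) In Case II, $\lambda$ has bounded potential.*

Part (ii) follows a known argument [4, 6]. Part (i) is analogous to a result of Caffarelli and Friedman [4] for plates in the plane.

Call *dimension* of a nonzero measure the least Hausdorff dimension of a Borel set carrying it.

**Corollary 1** *In Case I with $\alpha>0$, the dimensions of nonzero multipliers, as $\Omega$ and $M$ vary, fill exactly $[0,n-1]$. For every $\alpha\ge0$, each dimension in $[0,n-1]$ is realized in Case I by an analytic domain, and each dimension in $(n-2,n-1]$ is realized in Case II by a strictly convex analytic domain.*

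**Proof** For $0<d<n-1$, transport to the sphere by a chart the natural measure of a self-similar Cantor set of dimension $d$. Its potential is bounded if $d>n-2$. For the end points use an atom and the surface measure. Now apply Theorems 1, 2 and 3(i). □

**Remark 1** Take in Theorem 1 a measure whose atoms are dense in the sphere. Points have zero $n$-capacity, so the costate is not in $W^{1,n/(n-1)}$ near any point of this sphere, although the state and the control are analytic there.

**Remark 2** The examples concern one stable level $M$. We do not know whether, on a fixed domain, Cantor multipliers can occur for a set of levels of positive measure.

## 3 Cauchy problems on level surfaces

Give $S$ its normalized measure. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, $d_k$ its dimension, and $\Pi_k$ the orthogonal projection onto it. The kernel of $\Pi_k$ is $d_kP_k(\omega\cdot\omega')$, where $P_k$ is a polynomial of degree $k$ with $P_k(1)=1$. For $r<\varrho$,

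$$\Phi(|r\omega-\varrho\omega'|)=\Phi(\varrho)+\sum_{k\ge1}\frac{r^k\varrho^{2-n-k}}{2k+n-2}\,d_kP_k(\omega\cdot\omega'). \tag{5}$$

For a complex function $F$ on $S$ put $|F|_k:=d_k^{1/2}\|\Pi_kF\|_2$. Then $\|\Pi_kF\|_\infty\le|F|_k$, and the function $\omega\mapsto P_k(\omega\cdot\omega')$ has norm $1$. The following is the product inequality of the Fourier algebra [8].

**Lemma 1** *If $F\in\mathcal H_j$ and $F'\in\mathcal H_l$, then $\Pi_k(FF')=0$ for $k>j+l$, and $\sum_k|FF'|_k\le|F|_j|F'|_l$.*

**Proof** The first assertion follows from the degree. Assume $|F|_j=|F'|_l=1$, and complete $F$ and $F'$ to bases $(F_a)$ and $(F'_b)$ that are orthonormal for these norms. Then

$$(P_jP_l)(\omega\cdot\omega')=\sum_{a,b}(F_aF'_b)(\omega)\,\overline{(F_aF'_b)(\omega')}.$$

Write $P_jP_l=\sum c_kP_k$. The kernel is positive semidefinite, so $c_k\ge0$, and evaluation at $1$ gives $\sum c_k=1$. Keeping only the term $FF'$, we get for every $\psi\in L^2(S)$

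$$|\langle FF',\psi\rangle|^2\le\sum_kc_kd_k^{-1}\|\Pi_k\psi\|_2^2 .$$

Take $\psi=\sum d_k^{1/2}\,\Pi_k(FF')/\|\Pi_k(FF')\|_2$, the sum being over the nonzero projections. □

Let $E\subset\{\operatorname{Re}r>0\}$ be compact and symmetric about the real axis, and let $\theta>1$ be continuous on $E$. Let $\mathcal X(E,\theta)$ be the space of continuous functions on $E\times S$ that are holomorphic in $r$ in the interior of $E$, satisfy $F(\bar r,\omega)=\overline{F(r,\omega)}$, and have finite norm

$$\|F\|:=\sup_{r\in E}\ \sum_k\theta(r)^k|F(r,\cdot)|_k .$$

Since $\theta^k\le\theta^{j+l}$ for $k\le j+l$, Lemma 1 shows that this is a real Banach algebra. The components of its elements decay exponentially, so these elements are real-analytic at real interior points. For $R_*>1$ let $\mathcal Y(R_*)$ be the space of real functions $q=\sum q_k$ on $S$, $q_k\in\mathcal H_k$, with finite norm $\sum R_*^k|q|_k$.

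Put $D_c:=\{r\in\mathbb C:|r-c|\le\eta\}$, where $0<\eta<c$. Let $F_0(r)$ be holomorphic near $D_c$ and real on the real axis, and suppose that its only zero in $D_c$ is a simple zero at $c$. If $e\in\mathcal X(D_c,\theta)$ is small, then by Rouché's theorem $F_0+e(\cdot,\omega)$ has exactly one zero $\gamma(\omega)$ in $D_c$. This zero is simple, real, and analytic in $\omega$. The function

$$\Lambda:=\log(1+e/F_0)\in\mathcal X(\partial D_c,\theta)$$

is given by a convergent power series in $e$. For $G$ holomorphic near $D_c$, the argument principle and an integration by parts give

$$\int_c^{\gamma(\omega)}G(\varrho)\,d\varrho=-\frac1{2\pi i}\oint_{\partial D_c}G(\varrho)\Lambda(\varrho,\omega)\,d\varrho. \tag{6}$$

Taking $G=1$ shows that $e\mapsto\gamma\in C^1(S)$ is smooth.

The radial solution of $\Delta V=1$ with zero Cauchy data at $r=c$ is

$$V_c(r):=\frac{r^2-c^2}{2n}+\frac{c^n}n\big(\Phi(r)-\Phi(c)\big).$$

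It decreases from $+\infty$ to $0$ on $(0,c]$ and increases afterwards. The Cauchy kernel of the Laplacian in degree $k$ is

$$G_k(r,\varrho):=\frac{\varrho}{2k+n-2}\Big[(r/\varrho)^k-(\varrho/r)^{k+n-2}\Big],$$

to be read as $\varrho\log(r/\varrho)$ when $n=2$ and $k=0$. The point of the next lemma is that the same $R_*$ appears in the data and in the solution.

**Lemma 2** *Assume $c+\eta<R-\eta$ and $R+\eta<R_*$, and let $\theta(r)=R_*/|r|$. For small $e\in\mathcal X(D_c,\theta)$ there is a function $W$ on $\{|x|<R_*\}$, locally in $W^{2,s}$ for all finite $s$, such that*

$$\Delta W=1_{\{r>\gamma\}},\qquad W=0\ \text{ on }\{r\le\gamma\}.$$

*As $e\to0$, $W\to1_{\{r>c\}}V_c$ locally uniformly. For real $r\in D_R$ one has $W=V_c+Z$, where $e\mapsto Z\in\mathcal X(D_R,\theta)$ is analytic and vanishes at $0$. Its derivative at $0$ is given by*

$$\Pi_k\,\delta Z(r)=G_k(r,c)\,\Pi_k\,\delta e(c)/F_0'(c). \tag{7}$$

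**Proof** Let $\chi:=1_{\{r>\gamma\}}-1_{\{r>c\}}$. By (5) and (6), near the origin $N*\chi$ equals a constant plus

$$\sum_{k\ge1}\frac{r^k}{2k+n-2}\ \frac1{2\pi i}\oint_{\partial D_c}\varrho^{1-k}\,\Pi_k\Lambda\,d\varrho .$$

For $r\le R_*$ this series converges absolutely and is bounded by $C\|\Lambda\|$. Hence the germ of $N*\chi$ at the origin extends to a harmonic function $h$ on $\{|x|<R_*\}$. Put

$$W:=1_{\{r>c\}}V_c+h-N*\chi .$$

This function has the required Laplacian, regularity and limit. It is harmonic in $\{r<\gamma\}$ and vanishes near $0$, hence on all of this set.

Each component of $h-N*\chi$ solves an ordinary differential equation in $r$ and vanishes for small $r$. By variation of constants and (6), for $r>c+\eta$ it equals

$$\Pi_kZ(r):=\frac1{2\pi i}\oint_{\partial D_c}G_k(r,\varrho)\,\Pi_k\Lambda(\varrho)\,d\varrho .$$

We use this formula for all $r\in D_R$. There $|r|\ge|\varrho|$, so $|G_k(r,\varrho)|\le C|r/\varrho|^k$, that is,

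$$\theta(r)^k|G_k(r,\varrho)|\le C\,\theta(\varrho)^k .$$

Thus $\Lambda\mapsto Z$ is a bounded linear map. Formula (7) is the residue obtained on replacing $\Lambda$ by $\delta e/F_0$. □

We shall use these constructions with $F_0=p_0-p_0(c)$, where $p_0$ is a fixed function and $c$ ranges over a compact set on which $p_0'\ne0$. One small $\eta$ then serves for all $c$, and the bounds on the power series are uniform. The results are continuous in $c$, since the contour can be kept fixed under small changes of $c$. They may therefore be integrated in $c$.

It remains to express that two functions vanish on the same surface. Let $p_0$ satisfy on $D_R$ the assumptions made on $F_0$, let $R+\eta<R_*$, and let $\theta=R_*/|r|$. For $Y,p\in\mathcal X(D_R,\theta)$ with $p$ close to $p_0$, define

$$T(Y,p):=\sum_k\frac1{2\pi i}\oint_{\partial D_R}r^{-k}\,\Pi_k(Y/p)\,dr .$$

**Lemma 3** *The map $T$ is analytic with values in $\mathcal Y(R_*)$. One has $T(Y,p)=0$ if and only if $Y$ vanishes on the zero surface of $p$. If $Y_0$ is radial and $Y_0(R)=0$, the derivative of $T$ at $(Y_0,p_0)$ is given by*

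$$p_0'(R)\,\Pi_k\,\delta T=R^{-k}\,\Pi_k\Big[\delta Y(R)-\frac{Y_0'(R)}{p_0'(R)}\,\delta p(R)\Big]. \tag{8}$$

**Proof** Division by $p$ is analytic in the algebra $\mathcal X(\partial D_R,\theta)$, and $\|T\|\le\eta\|Y/p\|$. Formula (8) is again a residue at a simple pole.

Let $\gamma$ be the zero of $p$ and put $\psi(\omega):=(Y/\partial_rp)(\gamma(\omega),\omega)$. Then $\Pi_kT=\Pi_k(\gamma^{-k}\psi)$, so $\psi=0$ implies $T=0$.

Conversely let $T=0$. Then the image of $\psi\,d\omega$ under $\omega\mapsto\omega/\gamma(\omega)$ annihilates all harmonic polynomials. It is a measure with continuous density on a smooth star-shaped surface. By (5) its potential vanishes near infinity, hence outside the surface. By continuity and the maximum principle the potential vanishes everywhere. Thus $\psi=0$. □

## 4 Sufficiency of the optimality conditions and uniqueness

Condition (4) is satisfied by

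$$u(x)=\min K+\operatorname{mes}\{\tau\in K:\ p(x)<\beta-\alpha\tau\}. \tag{9}$$

This is the only minimizer unless $\alpha=0$ and $p(x)=\beta$.

**Proposition 1** *Let $\bar u$ be feasible and satisfy (2)–(4) with $(\bar\lambda,\bar p)$. If $\alpha=0$, assume that $\bar p\ne\beta$ a.e. Then $\bar u$ is the only solution of $(P_M)$, and the cost is stable.*

*Assume in addition that:*

*(a) the active set is a smooth closed hypersurface $\Sigma$ that divides $\Omega$ into two connected parts;*

*(b) for some $\tau$ interior to $K$ there is a smooth closed hypersurface $\Gamma\subset\Omega\setminus\Sigma$ on which $\bar p=\beta-\alpha\tau$ and $\nabla\bar p\ne0$;*

*(c) some nonempty open set $O\subset\Omega\setminus\Sigma$ has its boundary in $\Gamma\cup\partial\Omega$.*

*Then $(\bar\lambda,\bar p)$ is the only pair satisfying (2)–(4) with $\bar u$.*

**Proof** For any control $v$, testing (3) with $y_v-y_{\bar u}$ gives

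$$J(v)-J(\bar u)=\int_\Omega\Big[\frac\alpha2(v^2-\bar u^2)+(\bar p-\beta)(v-\bar u)\Big]dx+\int(M-y_v)\,d\bar\lambda .$$

The first integral is positive unless $v=\bar u$ a.e. If $y_v\le M'$, the second is at least $(M-M')\bar\lambda(\Omega)$. This proves the first assertion.

Let $(\lambda,p)$ be another pair. The function $p-\bar p$ is harmonic off $\Sigma$ and vanishes on $\partial\Omega$. Near $\Gamma$ we have $\bar u>\tau$ on one side and $\bar u<\tau$ on the other. By (4), $p\le\beta-\alpha\tau$ on the first side and $p\ge\beta-\alpha\tau$ on the second. Hence $p=\bar p$ on $\Gamma$, and so in $O$.

By analyticity, $p=\bar p$ in one component of $\Omega\setminus\Sigma$. In the other component, which is a smooth domain, $p-\bar p$ is harmonic and belongs to $W_0^{1,s}$ for some $s>1$. It therefore vanishes there too, and (3) gives $\lambda=\bar\lambda$. □

## 5 Proof of the main results

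A dilation of ratio $\ell$ leaves the values of the control unchanged and multiplies $y,p,\alpha,\beta,M$ by $\ell^2$. In Theorems 1 and 2 we may therefore assume that $\alpha\ge0$ is smaller than a given constant depending on $n$.

### Proof of Theorem 1

*Step 1: a radial solution with a Dirac multiplier.* Let

$$p_0(r):=t_0\Phi(r)+\frac{r^2-1}{2n},$$

with $t_0>0$ chosen so that $p_0(1/2)=0$, and put $m:=t_0|S|$. The derivative $p_0'$ has a single zero, which lies in $(1/2,1)$. Thus $p_0>0$ on $(0,1/2)$, $p_0<0$ on $(1/2,1)$, and $p_0'(1)>0$. We assume $2\alpha<-\min p_0$.

If $\alpha>0$, let $c_\tau^-<c_\tau^+$ be the two roots of $p_0=-\alpha\tau$ for $\tau\in[1,2]$, and define the signed measure

$$\kappa:=\int_1^2(\delta_{c^-_\tau}-\delta_{c^+_\tau})\,d\tau .$$

If $\alpha=0$, let $\kappa:=\delta_{1/2}$. In both cases $\kappa$ has compact support in $[1/2,1)$, $p_0'\neq0$ on this support, and $\kappa/p_0'$ is a negative measure. Put

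$$y_0:=M-\frac{r^2}{2n}-\int1_{\{r>c\}}V_c\,d\kappa(c),$$

with $M$ chosen so that $y_0(1)=0$. In the unit ball, $-\Delta y_0$ is the control (9) associated with $p_0$. Since $-\Delta y_0\ge1$, we have $y_0'<0$ for $r>0$, and $M>0$.

We apply Section 3 with $R=1$, $R_*=2$ and $\theta=2/|r|$. Fix $\eta<1/8$ small enough for that section to apply at $1$ and at all $c\in\operatorname{supp}\kappa$. All the discs lie in the interior of $E:=\{|r-3/4|\le1/2\}$.

*Step 2: the trial costate.* Let $\bar\lambda\ge0$ have mass $m$ on $\{r=\rho\}$. Near this sphere the state will be $M-V_\rho$. Define $\rho'\in(0,\rho)$ by $V_\rho(\rho')=M$. The sphere $\{r=\rho'\}$ will be the inner boundary of $\Omega$. The formula for $V_\rho$ gives

$$\Phi(\rho')\ge nM\rho^{-n}. \tag{10}$$

For $q\in\mathcal Y(2)$ put

$$\tilde p:=N*\bar\lambda+\frac{r^2-1}{2n}+\sum_kr^kq_k,$$

$$p:=\tilde p-\frac{\Phi(r)}{\Phi(\rho')}\,\Pi_0\tilde p(\rho')-\sum_{k\ge1}(\rho'/r)^{k+n-2}\,\Pi_k\tilde p(\rho').$$

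Then $-\Delta p=\bar\lambda-1$ for $\rho'<r<2$, and $p=0$ for $r=\rho'$. By (5), for $r>\rho$ we have

$$p=p_0+\sum_kr^kq_k+f_0\Phi(r)+\sum_{k\ge1}r^{2-n-k}f_k, \tag{11}$$

where the $f_k\in\mathcal H_k$ are affine in $q$. Using (5), (10) and $\rho'<\rho$, we find

$$|f_0|\le C\rho\,(1+\|q\|),\qquad|f_k|_k\le C\rho^k(d_k+|q|_k)\quad(k\ge1).$$

In $\mathcal X(E,\theta)$ the norm of $r^{2-n-k}f_k$ is at most $C\,32^k|f_k|_k$. For small $\rho$, the last two terms of (11) therefore have the form $e_0+e_1q$, where

$$\|e_0\|_{\mathcal X(E,\theta)}+\|e_1\|_{\mathcal Y(2)\to\mathcal X(E,\theta)}\le C\rho .$$

The constant does not depend on $\bar\lambda$.

*Step 3: the outer boundary.* For $c\in\operatorname{supp}\kappa$, apply Lemma 2 with $F_0=p_0-p_0(c)$ and $e=p-p_0$. It gives a surface $\{r=\gamma_c\}$, on which $p=p_0(c)$, and functions $W_c$ and $Z_c$. Put

$$y:=M-V_\rho-\int W_c\,d\kappa(c).$$

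For real $r\in D_1$, this function coincides with

$$Y:=M-V_\rho-\int(V_c+Z_c)\,d\kappa(c)\in\mathcal X(D_1,\theta).$$

We solve $T(Y,p)=0$ for $q$. Regard $e_0$, $e_1$ and $V_\rho-r^2/(2n)\in\mathcal X(D_1,\theta)$ as independent parameters. They tend to zero with $\rho$, uniformly in $\bar\lambda$. By Lemmas 2 and 3, $T(Y,p)$ is a smooth function of $q$ and of these parameters, with values in $\mathcal Y(2)$, and it vanishes at the origin. By (7) and (8), its derivative in $q$ at the origin multiplies $q_k$ by

$$\frac1{p_0'(1)}\Big[-\frac{y_0'(1)}{p_0'(1)}-\int c^kG_k(1,c)\,\frac{d\kappa(c)}{p_0'(c)}\Big].$$

The first term in the bracket is positive and independent of $k$. The second is nonnegative and bounded in $k$. The derivative is therefore an isomorphism of $\mathcal Y(2)$. The implicit function theorem gives a solution $q$ for all small $\rho$, and $q\to0$ as $\rho\to0$, uniformly in $\bar\lambda$.

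Let $\gamma_1$ be the zero of $p$ in $D_1$, and put

$$\Omega:=\{r\omega:\ \rho'<r<\gamma_1(\omega)\}.$$

Its boundary is analytic. Both $y$ and $p$ vanish on the inner component by construction, and on the outer component by Lemma 3.

*Step 4: verification.* Fix $r_1<1/4$ with $p_0(r_1)>2$. By (11), $p\to p_0$ uniformly on $\{r_1\le r\le1+\eta\}$ as $\rho\to0$. In $\{\rho'<r<r_1\}$, the function $p-(r^2-\rho'^2)/(2n)$ is superharmonic and has nonnegative boundary values. Hence $p>0$ there.

For $r\ge r_1$, uniform convergence and the simplicity of the zeros in the discs determine the sign of $p+\alpha\tau$. For $\tau\in[1,2]$ we find that $\{p<-\alpha\tau\}\cap\Omega$ equals

$$\{\gamma_{c_\tau^-}<r<\gamma_{c_\tau^+}\}\ \text{ if }\alpha>0,\qquad\{\gamma_{1/2}<r<\gamma_1\}\ \text{ if }\alpha=0.$$

In the second case $p$ vanishes in $\Omega$ only for $r=\gamma_{1/2}$. It follows that

$$\bar u:=-\Delta y=1+\int1_{\{r>\gamma_c\}}\,d\kappa(c)$$

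is the control (9).

For $r\le3/8$ we have $y=M-V_\rho\le M$, with equality exactly at $r=\rho$. On $\{3/8\le r\le1+\eta\}$ we have $y\to y_0$ uniformly, so $y<M$ there for small $\rho$. Thus $\bar u$ is feasible and (2)–(4) hold.

Apply Proposition 1 with $\tau=3/2$. For $\Gamma$ take the innermost surface in $\Omega$ on which $p=-\alpha\tau$, and for $O$ the part of $\Omega$ outside $\Gamma$. Finally, $\bar u\ge1$ and $\bar u\not\equiv1$, so by the strong maximum principle the control $u\equiv1$ satisfies $\max y_u<M$. □

### Proof of Theorem 2

Here there is no hole, and the active surface becomes a second unknown.

*Step 1: a radial solution.* For $\tau\in[-1,1]$ put $c_\tau:=(c_0^2+2n\alpha\tau)^{1/2}$, with $c_0>0$ chosen so that

$$\int_{-1}^1c_\tau^n\,d\tau=1. \tag{12}$$

For small $\alpha$ this is possible, with all $c_\tau$ close to $2^{-1/n}$. Define

$$R:=c_1^{-1/2}>1,\quad R_*:=R^{3/2},\quad p_0:=\frac{R^2-r^2}{2n},\quad\beta:=p_0(c_0),\quad M:=V_1(R).$$

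Then $p_0(c_\tau)=\beta-\alpha\tau$, and the control (9) associated with $p_0$ is

$$u_0=1-\int_{-1}^11_{\{r<c_\tau\}}\,d\tau .$$

It is nondecreasing in $r$, and by (12) it has zero integral over the unit ball. The corresponding state $y_0$ in the ball of radius $R$ is therefore strictly increasing for $r<1$, and equals $M-V_1$ for $r\ge c_1$.

*Step 2: the equations.* The unknowns are $\sigma\in\mathcal Y(R^2)$ and $q\in\mathcal Y(R_*)$. Fix a small $\eta$. Let $\gamma$ be the zero in $D_1$ of

$$r-1-\sum_kr^{-k}\sigma_k .$$

The sum has norm $\|\sigma\|$ in $\mathcal X(D_1,R^2|r|)$. Its norm in $\mathcal X(D_1,R_*/|r|)$ is no larger, because $R_*<R^2$. Lemma 2, with $F_0=r-1$, gives functions $W$ and $Z$.

For $z\in\mathbb R^n$ with $|z|<1$, consider the Möbius transformation of $S$

$$\Theta_z(\omega):=z+(1-|z|^2)\frac{\omega+z}{|\omega+z|^2},\qquad\text{and put}\quad B(z):=\int\Theta_z\,d\mu .$$

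Since $\mu$ has no atoms, $B$ extends continuously to the closed unit ball, with $B(z)=z$ on $S$. Fix $r_0<1$ such that $z\cdot B(z)\ge1/2$ for $|z|=r_0$. For $|z|\le r_0$ and small real $t$, put

$$\xi(\omega):=\gamma(\Theta_z\omega)\,\Theta_z\omega,\qquad\lambda:=t\,\xi_*\mu,\qquad p:=p_0+\sum_kr^kq_k+N*\lambda .$$

Let $E$ be the closed complex $2\eta$-neighbourhood of $[c_{-1},c_1]$. We regard $p$ as an element of both spaces

$$\mathcal X\big(E,\,1/(R|r|)\big)\quad\text{and}\quad\mathcal X\big(D_R,\,R_*/|r|\big).$$

It is a $C^1$ function of $(\sigma,q,t,z)$ in each of them. Indeed, let $x'$ be near $S$. The $k$-th term of the series (5) for $N(\cdot-x')$, and its gradient in $x'$, have norms bounded by a polynomial in $k$ times, respectively,

$$(R|x'|)^{-k}\quad\text{and}\quad\big(R_*|x'|/(R-\eta)^2\big)^k .$$

Both ratios are less than $1$.

Let $\gamma_\tau$ be the zero of $p-p_0(c_\tau)$ in $D_{c_\tau}$. Define

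$$\mathcal F_1:=\sum_k\Pi_k\Big[\int_1^\gamma\varrho^{k+n-1}d\varrho-\int_{-1}^1\!\int_{c_\tau}^{\gamma_\tau}\varrho^{k+n-1}d\varrho\,d\tau\Big],$$

$$\mathcal F_2:=p_0'(R)\,T(M-V_1-Z,\ p).$$

On $E$ we have $R^2|r|\le1/(R|r|)$, since $c_1=R^{-2}$ and $\eta$ is small. Use (6) with the weight $R^2|r|$ for the first integral and with the weight $1/(R|r|)$ for the second. This shows that $\mathcal F_1$ is $C^1$ with values in $\mathcal Y(R^2)$. By Lemmas 2 and 3, $\mathcal F_2$ is $C^1$ with values in $\mathcal Y(R_*)$. Both vanish at $(\sigma,q,t)=0$, for every $z$.

*Step 3: solution of the equations.* Put

$$a_k:=n\int_{-1}^1c_\tau^{2k+n-2}d\tau,\qquad b_k:=R^{-k}G_k(R,1)=\int_1^R\varrho^{1-n-2k}d\varrho .$$

Then $a_1=n$ and $y_0'(R)/p_0'(R)=1-R^{-n}=a_1b_1$. By (6)–(8), the derivative of $(\mathcal F_1,\mathcal F_2)$ in $(\sigma,q)$ at the origin acts in degree $k$ by

$$(\sigma_k,q_k)\mapsto(\sigma_k-a_kq_k,\ \ b_k\sigma_k-a_1b_1q_k).$$

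The sequence $a_kb_k$ is strictly decreasing, so $|a_kb_k-a_1b_1|$ is bounded below for $k\ne1$. For these $k$, the preimage of $(f_k,g_k)$ is

$$q_k=\frac{g_k-b_kf_k}{a_kb_k-a_1b_1},\qquad\sigma_k=f_k+a_kq_k .$$

This inverse is bounded on $\mathcal Y(R^2)\times\mathcal Y(R_*)$, because $R_*<R^2$ and $a_k\le CR^{-4k}$.

The degeneracy in degree one comes from translations. We impose $q_1=0$ and set aside the equation $\Pi_1\mathcal F_2=0$. The implicit function theorem solves all the other equations for small $t$, uniformly in $|z|\le r_0$. The solution is $C^1$ in $(t,z)$, and $(\sigma,q)=O(t)$.

Let $\nu(\omega):=B(z)\cdot\omega/|S|$. By (5), up to $o(t)$, the degree-one part of $N*\lambda$ is $t\nu r$ on $E$ and $t\nu r^{1-n}$ on $D_R$. The equation $\Pi_1\mathcal F_1=0$ gives $\sigma_1=a_1t\nu+o(t)$. Hence

$$\Pi_1\mathcal F_2=a_1b_1(1-R^{-n})\,t\nu+o(t),$$

uniformly in $z$. Identify $\mathcal H_1$ with $\mathbb R^n$. For small $t>0$, this is a continuous vector field on $\{|z|\le r_0\}$ that points outward on the boundary. By Brouwer's theorem it has a zero. For this $z$ we have $\mathcal F_1=\mathcal F_2=0$.

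*Step 4: verification.* Let $\Omega$ be the region enclosed by the zero surface of $p$ near $r=R$, and let $\Sigma:=\{r=\gamma\}=\xi(S)$. The boundary of $\Omega$ is analytic and tends to a sphere in $C^2$ as $t\to0$. So $\Omega$ is strictly convex for small $t$.

By (12) and $\mathcal F_1=0$, the function

$$\chi:=1_{\{r<\gamma\}}-\int_{-1}^11_{\{r<\gamma_\tau\}}\,d\tau$$

is orthogonal to all harmonic polynomials. Thus $N*\chi=0$ outside $\Sigma$. Put

$$y:=M-W+N*\chi,\qquad\bar u:=-\Delta y=1-\int_{-1}^11_{\{r<\gamma_\tau\}}\,d\tau .$$

By Lemma 3, $y=0$ on $\partial\Omega$. The functions $W$ and $N*\chi$ are $C^1$, and each vanishes on one side of $\Sigma$. Hence $y=M$ and $\nabla y=0$ on $\Sigma$.

As $t\to0$, $y\to y_0$ uniformly. Near $r=1$ the difference is harmonic, so there the convergence holds in $C^2$. Since $y_0''(1)=-1$ and $y_0<M$ for $r\ne1$, we get $y<M$ off $\Sigma$.

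We have $|\xi(\omega)-\xi(\omega')|\ge C^{-1}|\omega-\omega'|$, uniformly in $t$ and $z$. If $\xi(\omega')$ is a point of $\Sigma$ nearest to $x$, then

$$|x-\xi(\omega)|\ge\tfrac12|\xi(\omega')-\xi(\omega)|\quad\text{for all }\omega .$$

As $\mu$ has bounded potential, it follows that $|N*\lambda|\le Ct$ in $\Omega$. Hence $p\to p_0$ uniformly, including near $\Sigma$. Consequently $p-\beta+\alpha\tau$ is positive for $r<\gamma_\tau$ and negative for $r>\gamma_\tau$ in $\Omega$. So $\bar u$ is the control (9), and (2)–(4) hold.

Apply Proposition 1 with $\tau=0$, $\Gamma=\{r=\gamma_0\}$ and $O=\{r<\gamma_0\}$. The control $u\equiv0$ satisfies $\max y_u<M$. □

### Proof of Theorem 3

Write $y=y_u$. The active set $A$ is compact in $\Omega$. The costate is $N*\lambda$ plus a smooth function, and we use its lower semicontinuous representative.

(ii) On the open set $\{p>\beta\}$, (4) gives $u<0$. There $y$ is subharmonic and not constant on any ball, so it cannot attain its maximum. Thus $p\le\beta$ on $A$, and $N*\lambda$ is bounded above on $\operatorname{supp}\lambda$. The nearest-point comparison used above bounds it everywhere.

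(i) Here $u=\operatorname{Proj}_K(-p/\alpha)$. We claim that at each point of $A$, taken as the origin,

$$M-y(x)=Q(x)+o(|x|^2), \tag{13}$$

where $Q$ is a quadratic form with $\Delta Q\ge1$. If $p(0)=+\infty$, then $u=1$ near $0$ and the claim is clear.

Suppose $p(0)<\infty$. Let $p^*(r)$ be the spherical mean of $p$, so that $p^*(r)\to p(0)$ as $r\to0$. By scaling,

$$\int_{\mathbb R^n}\big|\Phi(|x-x'|)-\Phi(\max(|x|,|x'|))\big|\,|x|^{-n}dx=C|x'|^{2-n},$$

with $C$ finite. Integrating against $\lambda$ shows that $|p-p^*|\,|x|^{-n}$ is integrable near $0$. Put $u^*:=\operatorname{Proj}_K(-p^*/\alpha)$. Let $v$ equal $u-u^*$ in a small ball about $0$, and zero elsewhere. Then $v$ is bounded and $\int|v|\,|x|^{-n}dx<\infty$.

Near $0$, the state is the sum of a harmonic function, of $N*v$, and of a radial function equal to $-u^*(0+)\,r^2/(2n)+o(r^2)$. It remains to expand $N*v$. Subtract from $N(x-x')$ its second-order Taylor polynomial in $x$ at $0$, which is harmonic and whose coefficients are integrable against $v(x')\,dx'$.

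For $|x'|\ge2|x|$ the remainder is at most $C|x|^3|x'|^{-n-1}$. This contributes $o(|x|^2)$ by dominated convergence. For $|x'|<2|x|$ the remainder is at most

$$|N(x-x')-N(x')|+C|x|^2|x'|^{-n}.$$

The second term contributes $o(|x|^2)$. After rescaling so does the first, because $v(|x|\,\cdot)$ stays bounded and tends to $0$ in $L^1_{\rm loc}$. The constant and linear terms of $M-y$ vanish, since $y$ attains its maximum $M$ at $0$. This proves (13).

The form $Q$ is nonnegative and nonzero, so its zero set lies in a hyperplane. Hence for each $x\in A$ there are a vector $\omega$ in a fixed countable dense subset of $S$ and an integer $j\ge1$ such that

$$|\omega\cdot(x'-x)|\le\tfrac12|x'-x|\qquad\text{for all }x'\in A\text{ with }|x'-x|<1/j .$$

Split the set of points sharing the same pair $(\omega,j)$ into countably many pieces of diameter less than $1/j$. Each piece lies on a Lipschitz graph over $\omega^\perp$. □
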